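# Third-order accuracy of the multistep-multiscale bootstrap for discrete data

Claude

*Autonomous unpublished manuscript*

## Summary

The three-step multiscale bootstrap of Shimodaira (2004a, b) gives a third-order accurate $p$-value for regions with smooth boundaries in continuous exponential families. We determine its accuracy in lattice families, which include the nonparametric resampling of categorical data. No continuity correction or randomization is used. Accuracy is measured by the absolute bias, averaged over the parameter, the significance level, and the sample sizes between $N$ and $2N$. If the boundary has four nonzero principal curvatures, this average is $O(N^{-3/2})$, as in the continuous case. For boundaries of nonzero Gaussian curvature in dimensions two, three and four, its exact orders are $N^{-7/8}$, $N^{-7/6}$ and $N^{-23/16}$. Five is therefore the critical dimension for third-order accuracy. The main tool is a bound for close pairs of lattice points near a cone.

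## 1. Introduction.

Consider $n$ observations falling into $p+1$ categories with probabilities $\eta_0,\ldots,\eta_p$, and the hypothesis $\sum\eta_i^2\le c$. This is a problem of regions in the sense of Efron and Tibshirani (1998). Resampling the observations is the same as the parametric bootstrap of the multinomial family, so the multistep-multiscale bootstrap can be applied. Its theory, however, assumes continuous data. Shimodaira (2004a, Section 1) names discreteness and nonparametric resampling among the gaps between that theory and its applications.

For $p=1$ every statistic has atoms of order $n^{-1/2}$, and higher-order accuracy is lost. We show that it returns as the dimension grows. In the example, away from the uniform distribution, the mean absolute bias of the three-step $p$-value has the following orders.

| $p$ | 2 | 3 | 4 | 5 or more |
|---|---|---|---|---|
| bias | $n^{-7/8}$ | $n^{-7/6}$ | $n^{-23/16}$ | $O(n^{-3/2})$ |

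The same table holds for every lattice exponential family and every smooth parameter whose level surfaces have nonzero Gaussian curvature. No genericity is assumed of the surfaces.

The failure of the usual bootstrap refinement for lattice means goes back to Singh (1981). Decrouez and Hall (2013) obtained errors $O(n^{-1+\epsilon})$ for sums of lattice means under Diophantine conditions. Dolgopyat and Fernando (2023) found the typical Edgeworth error for sums of variables with finitely many generic values. These two papers concern linear statistics. Davison, Fraser and Reid (2006) developed second-order likelihood approximations for discrete models, and Lloyd (2013) studied the discrete parametric bootstrap numerically. The fourth-order theory of Shimodaira (2014) concerns the normal model.

Third-order accuracy asks for a lattice point error as small as that of a high-dimensional ball. Such bounds hold for ellipsoids (Bentkus and Götze, 1999), but those of Hlawka (1950) and Guo (2012) for general convex bodies fall short by a power of $n$. We use a recursion between a surface and its dual. This idea is due to Iosevich, Sawyer and Seeger (2002), who averaged over real dilations of a whole convex body. Huang (2020) used a related recursion for rational points. Here the dilations are integers, and only a cap of width $n^{1/2}$ is observed.

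The theorem is stated in Section 2 and derived from six lemmas in Sections 3 to 5. The lemmas are proved in the Appendix.

## 2. The setting and the main result.

Let $Y$ be the mean of $n$ independent observations from a regular exponential family on $\mathbb Z^p$. We assume that differences of support points generate $\mathbb Z^p$. The expectation parameter $\eta$ ranges over an open set $\Omega$. We do not multiply $Y$ or $\eta$ by $\sqrt n$.

Let $g$ be a $C^\infty$ function on $\Omega$, and let $\Gamma\subset\Omega$ be a closed ball on which $\nabla g\ne0$. For a true value $\eta\in\Gamma$ we test the region
$$\mathcal R=\{y:g(y)\le g(\eta)\},$$
which has $\eta$ on its boundary.

The three-step bootstrap with scales $(\tau_1,\tau_2,\tau_3)$ draws the mean of $n/\tau_1^2$ observations with parameter $y$. It uses the result as the parameter of the second step, and likewise for the third. A zero scale skips a step. The bootstrap probability is the chance that the last mean lies in $\mathcal R$. Any convention may be used if a mean leaves $\Omega$.

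Fix a finite list of nonzero triples with rational squares, including $(1,0,0)$. Restrict $n$ to the multiples of a fixed integer, so that all replicate sizes are integers. Let $\tilde\alpha(y)$ be the vector of exact bootstrap probabilities. For a half-space at signed distance $v$ in the normal model this vector is $\tilde\alpha^0(v)$, with entries $\Phi\{-v/(\tau_1^2+\tau_2^2+\tau_3^2)^{1/2}\}$.

The corrected $p$-value is $\Phi(-\hat z_3)$, where $\hat z_3=\Psi(\tilde\alpha(y))$ comes from the least squares fit (5.5)–(5.6) of Shimodaira (2004a). We assume that the design gives this regression a Jacobian of full rank, and we take its local solution. Then $\Psi$ is smooth near $\tilde\alpha^0(v)$ for $v\neq0$, and $\Psi(\tilde\alpha^0(v))=v$.

The regression is singular at $v=0$, so we specify where it is used. Fix a nondegenerate compact interval $I$ of critical values, lying in the interior of a compact interval $I'\not\ni0$. We use $\Psi$ on a fixed, relatively compact neighborhood of $\tilde\alpha^0(I')$ in its domain. Elsewhere, $\hat z_3$ is the $z$-value of the ordinary bootstrap probability.

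We use the following results of Shimodaira (2004a, Section 7; 2004b). The pivot is a cubic polynomial in the signed distance. Its constant and quadratic corrections have order $n^{-1/2}$, and its linear and cubic corrections have order $n^{-1}$. In our scaling it is therefore
$$\hat z_\infty(y)=\sqrt n\,G_0(y)+G_1(y)/\sqrt n. \tag{2.1}$$
Here $G_0,G_1$ are smooth functions, free of $n$, determined by $\partial\mathcal R$ and the potential function of the family. The function $G_0$ vanishes on $\partial\mathcal R$ with nonzero outward gradient. For continuous families and $\eta\in\partial\mathcal R$,
$$\Psi(\tilde\alpha(y))=\hat z_\infty(y)+O(n^{-3/2})\quad(\hat z_\infty(y)\in I'),\qquad
\Pr\{\hat z_\infty(Y)\le z;\eta\}=\Phi(z)+O(n^{-3/2}). \tag{2.2}$$

For the lattice family, define the bias and its mean absolute value by
$$B_n(\eta,z)=\Pr\{\hat z_3(Y)>z;\eta\}-\Phi(-z),\qquad
\bar B_N=\operatorname{ave}_n\int_\Gamma\int_I|B_n(\eta,z)|\,dz\,d\eta,$$
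where $\operatorname{ave}_n$ is the average over $N\le n\le2N$.

**Theorem 1.** *Let $q\in\{1,2,3,4\}$, and suppose that the level surfaces of $g$ have at least $q$ nonzero principal curvatures at every point of $\Gamma$. Put*
$$\gamma=\min\Bigl\{\frac32,\ \frac12+\frac{q(q+2)}{4(q+1)}\Bigr\}.$$

*(i) $\bar B_N=O(N^{-\gamma})$. In particular, $\bar B_N=O(N^{-3/2})$ for $q=4$, in any dimension.*

*(ii) Suppose $p=q+1\le4$. For each $\epsilon>0$ there is $c>0$ such that, for all large $N$,*
$$\int_I|B_n(\eta,z)|\,dz\ge cN^{-\gamma}$$
*outside a proportion at most $\epsilon$ of the pairs $(n,\eta)$. Hence $\bar B_N$ has exact order $N^{-\gamma}$.*

Part (ii) shows that the failure in low dimensions is not caused by a few exceptional parameters. It implies that the set of $\eta$ at which $\sup_I|B_n|=O(n^{-3/2})$ has measure zero.

Below, $e(t)=\exp(2\pi it)$ and $\hat f(\Xi)=\int f(X)e(-\Xi\cdot X)\,dX$. The symbols $\lesssim$ and $\asymp$ hide constants independent of the sample size, the position and the scale parameters.

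## 3. Lattice points near a cone.

Write $X=(u,v,r,a)\in\mathbb R^q\times\mathbb R\times\mathbb R\times\mathbb R^l$, with dual variable $\Xi=(m,t,j,h)$. Call a lattice *admissible* if it is the image of the integer lattice under a matrix which, together with its inverse, has norm below a fixed constant. Admissible lattices have $O(1)$ points in each unit cube. The class is closed under duality and permutation of coordinates.

Let $F$ be smooth near $0\in\mathbb R^q$, with $F(0)=0$, $\nabla F(0)=0$ and $F''(0)$ nonsingular. Its local Legendre transform $F^*$ has the same properties, and $F^{**}=F$. Put
$$H_F(X)=v+rF(u/r).$$
The constants in this section are uniform when the derivatives of $F$ and the matrix $F''(0)^{-1}$ are bounded.

For $L\ge1$ with $L/R$ small, consider ordered pairs $X,X'$ in a translate of an admissible lattice. Require both points to lie in the box
$$|u|\le L,\quad |v|\le1,\quad R\le r\le2R,\quad |a|_\infty\le1,$$
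and to satisfy
$$|r-r'|\le1,\qquad |H_F(X)-H_F(X')|\le1/R.$$
Let $Q_F(R,L)$ be the largest possible number of such pairs. Counting unit cubes gives
$$Q_F(R,L)\lesssim RL^{2q}. \tag{3.1}$$

Let $\kappa$ be the convolution of $(1+b^2)^{-1}$ with the Fejér kernel. Then $\kappa(b)\asymp(1+b^2)^{-1}$, and $\hat\kappa$ is supported in $[-1,1]$.

Let $R$ be large, $1\le L\le\sqrt R$, $\theta=L/R$ and $1\le T\le R$. Consider
$$f_{\rho,b}(X)=\chi(r-\rho)\int A(u/L,a,t)\,e\{t(H_F(X)-b)\}\,dt, \tag{3.2}$$
where $\chi\in C_c^\infty(\mathbb R)$. The amplitude $A$ is continuous and vanishes for $|t|>T$. In its first two arguments it is smooth with fixed bounded support, and each derivative is $O(\mu(|t|))$ for a nonincreasing function $\mu$. We assume $f_{\rho,b}=O(v^{-2})$ as $|v|\to\infty$, so that Poisson summation applies.

**Lemma 1.** *Let $\mathcal S$ be a subset of an admissible lattice, and let $S(\rho,b)=\sum_{\Xi\in\mathcal S}c_\Xi\hat f_{\rho,b}(\Xi)$ with $|c_\Xi|\lesssim1$. For any large fixed $d$, put*
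$$\lambda_t=1+|t|L^2/R,\qquad \omega(\Xi)=(1+L|m|/\lambda_t)^{-d}(1+|j|+|h|)^{-d}.$$
*Then $\|S\|^2=R^{-1}\int_{R/2}^{3R}\int|S(\rho,b)|^2\kappa(b)\,db\,d\rho$ satisfies*
$$\|S\|^2\lesssim L^{2q}\!\!\sum_{\Xi\in\mathcal S,\ |t|<1/\theta}\!\!\mu(|t|)^2\lambda_t^{-q}\omega(\Xi)
+\sum_K\mu(K)^2\Bigl(\frac RK\Bigr)^q\{K+Q_{F^*}(K,C_1\theta K)\}. \tag{3.3}$$
*Here $K$ runs over $2^i/\theta\le T$, $i\ge0$, and $C_1\ge1$ is a constant.*

Applying this inequality alternately to $F$ and $F^*$ gains a factor $L^2$ over (3.1).

**Lemma 2.** *If $q\ge3$, $R$ is large and $1\le L\le\sqrt R$, then $Q_F(R,L)\lesssim RL^{2q-2}$.*

## 4. The local discrepancy.

Write $y=(y',y'')\in\mathbb R^{q+1}\times\mathbb R^l$, where $l=p-q-1$. We say that a function $G$ satisfies condition (C) if its gradient $\nabla'G$ in $y'$ is nonzero and its Hessian is nonsingular on the $q$-dimensional space
$$U=\{x:x''=0,\ \nabla G\cdot x=0\}.$$
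The direction $\nu(y)$ of $\nabla'G(y)$ is then a submersion into the sphere $S^q$.

We may assume that $g$ satisfies (C) near $\Gamma$. Indeed, at each point take $q$ principal directions of nonzero curvature and add a transversal direction. The required property of their span is open, so a nearby rational subspace also has it. A unimodular change of coordinates makes this subspace $\{x''=0\}$, and finitely many such charts cover $\Gamma$.

For a set $\mathcal H$ define
$$M_n(y;\mathcal H)=\sup_W\ n^{-p/2}\Bigl|\sum_{x\in\mathbb Z^p\cap n\mathcal H}W\Bigl(\frac{x-ny}{\sqrt n}\Bigr)-\int_{n\mathcal H}W\Bigl(\frac{x-ny}{\sqrt n}\Bigr)dx\Bigr|.$$
The supremum is over functions supported in a fixed large ball, with derivatives up to a fixed large order bounded by one. If $\partial\mathcal H$ misses this window, Poisson summation gives $M_n=O(n^{-2})$.

The low frequencies of the lattice enter through
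$$\Theta_N(\nu)=\sum_{k\in\mathbb Z^{q+1}\setminus\{0\}}|k|^{-q-2}\{1+\sqrt N\,\angle(k,\nu)\}^{-4q},$$
where $\angle$ is the angle between lines. Moving $\nu$ by $O(N^{-1/2})$ changes $\Theta_N$ by a bounded factor.

**Lemma 3.** *Let $G_0,G_1$ be any functions with bounded derivatives near $y$, with $G_0$ satisfying (C) uniformly. Let $J$ be an interval of length $\asymp N^{-1/2}$. Then, with $\nu$ defined by $G_0$,*
$$\operatorname{ave}_n\frac1{|J|}\int_J M_n(y;\{G_0+G_1/n\le s\})^2\,ds\lesssim N^{-2\gamma}+N^{-1}\Theta_N(\nu(y)).$$

**Lemma 4.** *Let $\nu$ be defined by $g$, and put $K_0=N^{q/\{2(q+1)\}}$. Over a small neighborhood of $\Gamma$,*
$$\int\Theta_N(\nu(y))^{1/2}dy\lesssim K_0^{-(q+2)/2}=N^{-q(q+2)/\{4(q+1)\}}.$$
*Moreover, for $\eta$ outside a proportion $\epsilon$ of $\Gamma$, there is $k\in\mathbb Z^{q+1}$ with*
$$|k|\asymp K_0,\qquad \angle(k,\nu(\eta))\lesssim N^{-1/2}, \tag{4.1}$$
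*where the constants depend on $\epsilon$.*

## 5. Accuracy of the three-step bootstrap.

Discreteness affects both the distribution of $Y$ and the bootstrap probabilities computed from it. Both effects are controlled by
$$D_n(\eta;\mathcal H)=\sum_y(1+\sqrt N|y-\eta|)^{-p-10}M_n(y;\mathcal H),$$
where $y$ runs over the points of $N^{-1/2}\mathbb Z^p$ within $N^{-1/3}$ of $\eta$. Put
$$\delta_n(\eta)=N^{-3/2}+\sum_{n'}D_{n'}(\eta;\mathcal R),$$
summing over the finitely many replicate sizes $n'=n/\tau^2$. Write $w=\sqrt n(y-\eta)$.

**Lemma 5.** *For every real point $y$ with $|w|\le2\log N$ and $\hat z_\infty(y)\in I'$,*
$$|\hat z_3(y)-\hat z_\infty(y)|\lesssim(1+|w|)^{p+10}\delta_n(\eta). \tag{5.1}$$
*Furthermore,*
$$\int_I|B_n(\eta,z)|\,dz\lesssim\delta_n(\eta)+\int_I D_n(\eta;\{\hat z_\infty\le z\})\,dz. \tag{5.2}$$

The next lemma shows that the two effects do not cancel.

**Lemma 6.** *Let $p=q+1\le4$. If $\delta_n(\eta)\le N^{-2/3}$ and some $k$ satisfies (4.1), then $\int_I|B_n(\eta,z)|\,dz\gtrsim N^{-\gamma}$ for large $N$.*

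*Proof of Theorem 1.* Put $\Delta_N(y)=N^{-\gamma}+N^{-1/2}\Theta_N(\nu(y))^{1/2}$, with $\nu$ defined by $g$. By Lemma 4, the sum over grid points near $\Gamma$ satisfies
$$N^{-p/2}\sum_y\Delta_N(y)\lesssim N^{-\gamma}. \tag{5.3}$$

Cover $\Gamma$ by cubes of side $N^{-1/2}$. If $\eta$ is uniform on such a cube, $g(\eta)$ has density $O(\sqrt N)$ on an interval of length $O(N^{-1/2})$. Apply Lemma 3 to $(g,0)$, with $N/\tau^2$ in place of $N$. By Cauchy–Schwarz, the average of $M_{n'}(y;\mathcal R)$ over $n$ and over the cube is $O(\Delta_N(y))$. Summing over cubes and grid points and using (5.3), we get
$$\operatorname{ave}_n\int_\Gamma\delta_n(\eta)\,d\eta\lesssim N^{-\gamma}. \tag{5.4}$$

Next fix $\eta$. By (2.1), $\{\hat z_\infty\le z\}=\{G_0+G_1/n\le z/\sqrt n\}$. For $z\in I$, its boundary meets the window at $y$ only if $y$ is within $O(N^{-1/2})$ of $\partial\mathcal R$. There $G_0$ satisfies (C), and the directions of $\nabla'G_0$ and $\nabla'g$ differ by $O(N^{-1/2})$. Lemma 3 gives
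$$\operatorname{ave}_n\int_I M_n(y;\{\hat z_\infty\le z\})\,dz\lesssim\Delta_N(y).$$
Together with (5.2)–(5.4), this proves (i).

Since $\gamma\ge7/8$, (5.4) and Markov's inequality give $\delta_n(\eta)\le N^{-2/3}$ outside a vanishing proportion of the pairs $(n,\eta)$. Lemmas 4 and 6 now prove (ii). ∎

## 6. Remarks.

Part (i) is an average statement. It gives no uniform bound on the size of the test, and no third-order bound at a prescribed sample size.

For the pivot itself, no average over $\eta$ is needed. Fix one region with $q=4$. The first bound of Lemma 4 also holds for surface measure on $\partial\mathcal R$, and equals $N^{-6/5}$. The Borel–Cantelli lemma along dyadic $N$ gives $\Theta_N(\nu(\eta))^{1/2}=O(N^{-1})$ at almost every boundary point. Passing from $\eta$ to $y$ costs a factor $O\{(1+\sqrt N|y-\eta|)^{8}\}$, which the weights in $D_n$ absorb. Hence at almost every boundary point, the absolute bias of $\hat z_\infty$, averaged over $n$ and $z$, is $O(N^{-3/2})$.

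Additional curvatures do not in general reduce the lattice effect below third order. For $g(y)=|y|^2$, the statistic $\sqrt n\,g(Y)$ takes values in $n^{-3/2}\mathbb Z$ in every dimension.

## A. Proofs of the lemmas.

### A.1. Proof of Lemma 1.

Taking $H_F$ in place of $v$ as a variable of integration gives $\hat f_{\rho,b}(\Xi)=e(-tb)I_\Xi(\rho)$, where
$$I_\Xi(\rho)=\int\chi(r-\rho)A(u/L,a,t)\,e\{-m\cdot u+trF(u/r)-jr-h\cdot a\}\,du\,dr\,da.$$
We estimate this for $R/4\le\rho\le4R$. Choose $C_0\ge1$ so that $|\nabla F(u/r)|\le C_0\theta/2$ on the support. Call $\Xi$ *stationary* if $t\ne0$ and $|m|\le C_0\theta|t|$.

Suppose first that $\Xi$ is not stationary. The $r$-derivatives of $trF(u/r)$ are $O(|t|\theta^2)=O(1)$, as are their derivatives in $u/L$. In the variable $u/L$, the phase has gradient at least $L|m|/2$ and higher derivatives $O(L|m|)$. Integration by parts in $r$, $a$ and $u$ gives, for every $d$,
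$$|I_\Xi(\rho)|\lesssim\mu(|t|)L^q(1+L|m|)^{-d}(1+|j|+|h|)^{-d}. \tag{A.1}$$
In this case we also have $1+L|m|\ge\lambda_t$.

For stationary $\Xi$ put
$$H^*(\Xi)=j+tF^*(m/t)=H_{F^*}(m,j,t,h),$$
which is $j+O(1)$. With $u=\theta rx$, the part of the phase not involving $a$ is $-rH^*(\Xi)+rt\theta^2\psi(x)$, where
$$\psi(x)=\theta^{-2}\{F(\theta x)-\theta x\cdot m/t+F^*(m/t)\}.$$
On bounded sets $\psi$ has bounded derivatives and Hessian $F''(0)+O(\theta)$. It has one critical point, at $x=O(1)$, with critical value zero.

We use stationary phase in the following form (Sogge, 1993, Section 1.1). For such a phase and a smooth compactly supported amplitude, every $(\lambda\partial_\lambda)^i$ derivative of the integral of $e(\lambda\psi)$ is $O\{(1+|\lambda|)^{-q/2}\}$. Our amplitude is smooth in $r/R$. After integrating by parts in $a$ and in $r-\rho$, we obtain
$$\bigl|\partial_\rho^i\{e(\rho H^*(\Xi))I_\Xi(\rho)\}\bigr|\lesssim R^{-i}\mu(|t|)L^q\lambda_t^{-q/2}(1+|j|+|h|)^{-d}. \tag{A.2}$$
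Thus $|I_\Xi|\lesssim\mu(|t|)L^q\lambda_t^{-q/2}\omega(\Xi)$ in both cases.

Cut the ranges $|t|<1/\theta$ and $K\le|t|<2K$ into intervals of length between $1/2$ and $1$. Let $S_i$ be the corresponding parts of $S$. Since $\hat\kappa$ is supported in $[-1,1]$, each part is orthogonal to all but $O(1)$ others. Hence $\|S\|^2\lesssim\sum\|S_i\|^2$.

If $|t|<1/\theta$, then $\lambda_t/L\le2$, so the sum of $\omega$ over one interval is $O(1)$. Cauchy–Schwarz gives the first term of (3.3).

For $K\le|t|<2K$ we have $L^{2q}\lambda_t^{-q}\le(R/K)^q$. By (A.1), the nonstationary terms contribute $O\{\mu(K)^2(R/K)^q\}$ on each of the $O(K)$ intervals.

For the stationary terms we may take $t>0$, by replacing $\Xi$ with $-\Xi$. First restrict $(j,h)$ to a unit cube. Expand $|S_i|^2$, insert a smooth cutoff in $\rho/R$, and integrate by parts twice using (A.2). A pair $\Xi,\Xi'$ contributes at most a constant times
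$$\mu(K)^2(R/K)^q\{1+R|H^*(\Xi)-H^*(\Xi')|\}^{-2}.$$
Sort the values of $H^*$ into intervals of length $1/R$. By $2xy\le x^2+y^2$, the sum of the last factor is bounded by a constant times the number of pairs in a common interval. Since $1/R\le1/K$, this number, summed over $i$, is at most $Q_{F^*}(K,2C_0\theta K)$. Here the lattice is translated to center the cube of $(j,h)$.

The decay in (A.2) lets us sum over these cubes by the triangle inequality. This gives the second term of (3.3). ∎

### A.2. Proof of Lemma 2.

Let $T=\delta R$, with a small constant $\delta$ to be chosen. In (3.2) take
$$f_{\rho,b}(X)=\chi(r-\rho)\chi_1(u/L,a)\,\kappa\{T(H_F(X)-b)\},$$
where the cutoffs are nonnegative and equal one when all coordinates are at most two in absolute value. Then $\mu=1/T$.

Let $S$ be the sum of $f_{\rho,b}$ over the translated lattice. By Poisson summation it has the form of Lemma 1. Since $H_F=O(1)$ on the box, each pair counted by $Q_F$ contributes $\gtrsim(RT)^{-1}$ to $\|S\|^2$. Also,
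$$\sum_{|t|<1/\theta}\lambda_t^{-q}\omega(\Xi)\lesssim\sum_{i\in\mathbb Z}(1+|i|L^2/R)^{-q}\lesssim R/L^2.$$
Therefore (3.3) gives
$$Q_F(R,L)\lesssim\delta^{-1}\Bigl[RL^{2q-2}+\sum_{1/\theta\le K\le\delta R}(R/K)^q\{K+Q_{F^*}(K,C_1\theta K)\}\Bigr], \tag{A.3}$$
with a constant independent of $\delta$. The same holds with $F$ and $F^*$ exchanged.

Fix a large $R_0$. Let $P$ be the supremum of $Q/(RL^{2q-2})$ over both functions, over $R_0\le R\le R'$, and over $1\le L\le\sqrt R$. It is finite by (3.1).

Suppose that $R\ge\max(R_0^2,1/\delta)$ and $C_1^2\delta\le1$. Every $K$ in (A.3) then satisfies
$$K\ge\sqrt R\ge R_0,\qquad 1\le(C_1\theta K)^2\le C_1^2K^2/R\le K.$$
The sum in (A.3) is consequently at most a constant times
$$(1+P)\sum_K(R/K)^qK(\theta K)^{2q-2}=(1+P)RL^{2q-2}\sum_K(K/R)^{q-1}.$$
Using (3.1) for the smaller values of $R$, we find
$$P\le C_\delta+C\delta^{q-2}(1+P).$$
Since $q\ge3$, we can choose $\delta$ with $C\delta^{q-2}\le1/2$. This bounds $P$ independently of $R'$. ∎

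### A.3. Proof of Lemma 3.

It suffices to prove the bound for the average over $s=s_0+b/n$, $0\le b\le1$, and then integrate over $s_0$. We may average over all integers $n\in[N,2N]$. We may also assume $|G_0(y)-s_0|\lesssim N^{-1/2}$, since otherwise the boundary misses the window.

*Slicing.* For fixed $n$ put
$$\mathfrak d_n(f)=\sum_{x''\in\mathbb Z^l}\Bigl\{\sum_{x'\in\mathbb Z^{q+1}}f(x)-\int f(x)\,dx'\Bigr\}.$$
Because $\nabla'G_0\ne0$, the $x'$-integral of the weighted indicator in $M_n$ is smooth in $x''$ on the scale $\sqrt n$. Its sum and integral over $x''$ therefore differ by $O(N^{-2})$ after normalization. It remains to bound $\mathfrak d_n$.

Insert the identity $1=n^l\int\chi_2(x''-ny_1'')\,dy_1''$, where $\chi_2$ is a smooth bump of integral one. Only $|y_1''-y''|\lesssim N^{-1/2}$ matters. Complete each such $y_1''$ to a point $y_1$ with
$$G_0(y_1)=s_0,\qquad |y_1-y|\lesssim N^{-1/2}.$$
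By Minkowski's inequality, it is enough to bound, for fixed $y_1$, the mean square of $N^{-(q+1)/2}\sup_W|\mathfrak d_n|$ with the factor $\chi_2$ inserted.

*Reduction to a cone.* Let $U$ be the space in (C) at $y_1$, and let $U^c$ be its orthogonal complement for the bilinear form $G_0''(y_1)$. Write $x-ny_1=u_0+x_c$, with $u_0\in U$ and $x_c\in U^c$. On $U$ put $F(u)=G_0(y_1+u)-s_0$, and define $\zeta$ by $F''(0)\zeta=\nabla G_1(y_1)|_U$. Set
$$u=u_0+\zeta,\quad v=\nabla G_0(y_1)\cdot x_c+G_1(y_1),\quad r=n,\quad a=x''-ny_1''.$$
The map $(x,n)\mapsto X$ takes $\mathbb Z^{p+1}$ to a translate of an admissible lattice.

In the window, $|u|\lesssim\sqrt N$ and $|a|\lesssim1$. If also $v=O(1)$, then $x_c=O(1)$. The mixed quadratic term in $u_0$ and $x_c$ vanishes, so Taylor's formula gives
$$n\{G_0(x/n)-s_0\}+G_1(x/n)=H_F(X)+O(1/N).$$
Throughout the window, both sides are $v+O(1)$. Hence the indicator of the region equals that of $\{H_F\le b\}$ unless $|H_F-b|\lesssim1/N$.

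For fixed $n$, $b$ and $W$, the weight is a function of
$$(u/\sqrt N,\ a,\ (H_F-b)/\sqrt N)$$
with bounded support and bounded derivatives. Expand it in a Fourier series multiplied by a fixed cutoff. The estimates below use only finitely many derivatives of the weight, so their constants grow at a fixed polynomial rate in the frequency. They are summable against the Fourier coefficients if the order in the definition of $M_n$ is large enough. We may therefore treat one fixed smooth weight $W_0$.

*Smoothing.* Let $1\le T\le N$. Convolve $W_0(\cdot,\cdot,\xi/\sqrt N)1\{\xi\le0\}$ in $\xi$ with $T\kappa_0(T\xi)$, where $\hat\kappa_0\in C_c^\infty(-1,1)$ equals one near zero. The function is smooth on the scale $\sqrt N$ except for one jump, so it changes by $O\{(1+T|\xi|)^{-2}\}$.

Let $f_1$ be the smoothed function at $\xi=H_F-b$. Let $f_2=\chi_1(u/\sqrt N,a)\kappa\{T(H_F-b)\}$, with a sufficiently wide nonnegative cutoff $\chi_1$. The original weighted indicator $f$ satisfies $|f-f_1|\lesssim f_2$, and so
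$$|\mathfrak d_n(f)|\lesssim|\mathfrak d_n(f_1)|+|\mathfrak d_n(f_2)|+N^{q/2}/T.$$

*Application of Lemma 1.* Take a nonzero $\chi$ supported in $(-1/2,1/2)$. Both functions $\chi(r-\rho)f_i$ have the form (3.2), with
$$R=N,\qquad L=\sqrt N,\qquad \mu(t)=\min(\sqrt N,1/t).$$
Index the dual lattice by $(k',k'',k_0)\in\mathbb Z^{q+1}\times\mathbb Z^l\times\mathbb Z$. By Poisson summation, $\sum_n\chi(n-\rho)\mathfrak d_n(f_i)$ is a sum $S$ over the frequencies with $k'\ne0$. Moreover,
$$\operatorname{ave}_n\int_0^1|\mathfrak d_n(f_i)|^2db\lesssim\|S\|^2.$$

The pair $(m,t)$ depends only on $k'$, and
$$|m|+|t|\asymp|k'|,\qquad |m|\asymp|k'|\,\angle(k',\nu(y_1)).$$
For fixed $k'$, the factors involving $(j,h)$ have bounded sum. If $|t|\ge|m|$, the remaining factors in the first sum of (3.3) are bounded by a constant times the $k'$ term of $\Theta_N$. If $|t|<|m|$, they are $O(N^{1-d/2}|k'|^{-q-2})$, which obeys the same bound for large $d$.

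The normalized mean square is thus at most a constant times
$$\frac1N\Bigl[\Theta_N(\nu(y))+T^{-2}+\sum_{\sqrt N\le K\le T}K^{-q-2}\{K+Q_{F^*}(K,C_1K/\sqrt N)\}\Bigr].$$

For $q\ge3$ take $T=N/C_1^2$. By Lemma 2, each summand is $O\{N^{-2}(K/N)^{q-3}\}$. The last two terms in the brackets are then $O(N^{-2})$ for $q=4$ and $O(N^{-2}\log N)$ for $q=3$.

For $q\le2$ take $T=N^{q/(q+1)}$ and use (3.1). These terms are then $O(N^{-4/3})$ for $q=2$ and $O(N^{-1})$ for $q=1$. In every case they are $O(N^{1-2\gamma})$. ∎

### A.4. Proof of Lemma 4.

Since $\nu$ is a submersion, it carries Lebesgue measure on a compact set to a measure with bounded density on $S^q$. The angular factor in $\Theta_N$ and its square root therefore both have integral $O(N^{-q/2})$.

Take square roots termwise for $|k|\le K_0$, and use Cauchy–Schwarz for the rest. The integral is at most a constant times
$$N^{-q/2}\sum_{0<|k|\le K_0}|k|^{-(q+2)/2}+\Bigl(N^{-q/2}\sum_{|k|>K_0}|k|^{-q-2}\Bigr)^{1/2}.$$
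As $N^{q/2}=K_0^{q+1}$, both terms are $O(K_0^{-(q+2)/2})$.

By Dirichlet's theorem, for every $\nu$ there is an integer vector $k\ne0$ with $|k|\lesssim K_0$ and
$$\operatorname{dist}(k,\mathbb R\nu)\lesssim K_0^{-1/q}=K_0/\sqrt N.$$
The directions admitting such a vector with $|k|\le cK_0$ have measure at most a constant times
$$\sum_{0<|k|\le cK_0}K_0^{-1}|k|^{-q}\lesssim c.$$
All other directions satisfy (4.1). Choose $c$ small in terms of $\epsilon$. ∎

### A.5. Proof of Lemma 5.

Let $f_n(\cdot;y)$ be the Edgeworth density of $\sqrt n(Y-y)$ through the terms of order $n^{-1}$. The local expansion for lattice distributions (Bhattacharya and Ranga Rao, 1976, Theorem 22.1) gives
$$\sum_{x\in\mathbb Z^p}\Bigl|\Pr\{nY=x;y\}-n^{-p/2}f_n\Bigl(\frac{x-ny}{\sqrt n};y\Bigr)\Bigr|=O(n^{-3/2}). \tag{A.4}$$
This is uniform on compact subsets of $\Omega$. On such sets the moments and inverse covariances are bounded, and the characteristic functions have modulus uniformly below one away from $2\pi\mathbb Z^p$.

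Replace the law of each sample mean by its Edgeworth density, smoothly cut off outside a fixed neighborhood. Denote the resulting quantities by $\tilde\alpha^E$ and $\Pr^E$. They satisfy (2.2), since the calculation of Shimodaira (2004b) uses the density only through this expansion.

One can also deduce this from (2.2) as stated. After straightening the boundary, the quantities concerned are integrals of smooth functions of $n^{-1/2}$ against Gaussian weights. They have uniform expansions, whose first three coefficients depend on finitely many cumulants and derivatives of $g$ at the boundary point.

Given an order $i$, choose $n_1$ so large that no nonzero polynomial of degree at most $i$ vanishes on the support of the mean of $n_1$ observations. This is possible because that support contains large grids. The moments of this mean through order $i$ then lie in the interior of the convex set of moment vectors, so they are also the moments of a smooth compactly supported density. For large $i$, the continuous exponential family generated by that density has, at sample size $n/n_1$, the same three terms of the expansions. Hence the identities (2.2) carry over.

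By Chernoff's bound, a sampling step exceeds $N^{-1/2}\log N$ with probability smaller than any power of $N$. We may thus confine all means to an $O(N^{-1/2}\log N)$ neighborhood of $\eta$.

Consider the last bootstrap step, of size $n'$ and started at $y$. Use (A.4) and a smooth partition of unity on the grid $N^{-1/2}\mathbb Z^p$. The Gaussian decay of $f_{n'}$ and its derivatives bounds the difference from the Edgeworth probability by a constant times
$$N^{-3/2}+(1+|w|)^{p+10}D_{n'}(\eta;\mathcal R).$$
Earlier steps preserve this bound, since their standardized increments have bounded moments. The Edgeworth probabilities themselves have bounded derivatives of every order in $w$. By (A.4) and Poisson summation, integrating them in an earlier step adds only $O(N^{-3/2})$. Consequently
$$|\tilde\alpha(y)-\tilde\alpha^E(y)|\lesssim(1+|w|)^{p+10}\delta_n(\eta).$$

By the central limit theorem, both vectors equal $\tilde\alpha^0(\hat z_\infty(y))+o(1)$ uniformly for $|w|\le2\log N$. The smoothness of $\Psi$ and (2.2) now give (5.1). They also give $\Phi(\hat z_3)=\Phi(\hat z_\infty)+o(1)$ throughout this ball. In particular, if $\hat z_\infty\notin I'$, the two statistics lie on the same side of $I$.

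Since
$$\int_I|1\{\hat z_3>z\}-1\{\hat z_\infty>z\}|\,dz\le|\hat z_3-\hat z_\infty|,$$
replacing $\hat z_3$ by $\hat z_\infty$ changes the integrated absolute bias by $O(\delta_n)$. One more application of (A.4), the partition of unity and (2.2) gives
$$|\Pr\{\hat z_\infty\le z;\eta\}-\Phi(z)|\lesssim N^{-3/2}+D_n(\eta;\{\hat z_\infty\le z\}).$$
This proves (5.2). ∎

### A.6. Proof of Lemma 6.

Each bootstrap probability is the expectation of a bounded function of the first replicate. Differentiating the likelihood shows that all its derivatives in $w$ are bounded. Thus $\hat z_3-\hat z_\infty$ has bounded derivatives on the set in (5.1), where its size is $O\{N^{-2/3}(\log N)^{p+10}\}$. By the interpolation inequality for derivatives, it is $O(N^{-3/5})$ in every $C^i$ norm where $|w|\le\frac32\log N$ and $\hat z_\infty$ is near $I$.

Choose the sign of $k$ so that $k\cdot\nabla g(\eta)>0$, and rotate $w=(w',w_p)$ so that $k$ points along the last axis. By (2.1) and (4.1),
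$$\hat z_3=\sigma w_p+n^{-1/2}\{P(w)+O(N^{-1/10})\}.$$
Here $\sigma\asymp1$, and $P$ is a quadratic polynomial with bounded coefficients and uniformly nonsingular Hessian in $w'$. The equation $\hat z_3=z$ therefore becomes
$$\sqrt n\,w_p=\sqrt n\,z/\sigma+\psi(w',z),\qquad
\psi(w',z)=-\sigma^{-1}P(w',z/\sigma)+O(N^{-1/10}),$$
with the remainders bounded in every $C^i$ norm. For $z\in I$, the function $\psi(\cdot,z)$ has a unique critical point, at bounded distance from the origin. Let $\psi_0(z)$ be its critical value.

Take a smooth nonzero $\chi\ge0$ supported in the interior of $I$, and put
$$f(z)=\chi(z)\,e\bigl[|k|\{\sqrt n\,z/\sigma+\psi_0(z)\}\bigr].$$
At a lattice point $y=x/n$, the factor $e(\sqrt n|k|w_p)=e(k\cdot x-nk\cdot\eta)$ does not depend on $x$. Up to this constant, $f(\hat z_3)$ agrees on the lattice with
$$\chi(\hat z_3)\,e\bigl[|k|\{\psi_0(\hat z_3)-\psi(w',\hat z_3)\}\bigr]. \tag{A.5}$$

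Cut off smoothly at $|w|=\log N$, with negligible error. The $i$th derivatives of (A.5) are $O\{(|k|\log^2N)^i\}$, and $|k|\lesssim N^{3/8}$. By (A.4) and Poisson summation, its expectation is its integral against $f_n(w;\eta)$, up to $O(N^{-3/2})$.

Change variables to $(w',z)$ and apply stationary phase in $w'$. Outside a fixed ball, $|\nabla_{w'}\psi|\gtrsim|w'|$, so that part is negligible. At the critical point the phase vanishes and the Hessian has a signature independent of $z$. The density there is bounded below by a positive constant. The leading terms therefore add without cancellation in $z$. Since $|k|^{-q/2}\gtrsim N^{-9/16}$, we obtain
$$|Ef(\hat z_3(Y))|\gtrsim|k|^{-q/2}.$$

On the other hand, $\int f\,d\Phi$ is smaller than any power of $N$, by integration by parts. Also,
$$\Bigl|Ef(\hat z_3(Y))-\int f\,d\Phi\Bigr|=\Bigl|\int_I f'(z)B_n(\eta,z)\,dz\Bigr|\lesssim\sqrt N\,|k|\int_I|B_n(\eta,z)|\,dz.$$
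It follows that $\int_I|B_n|\,dz\gtrsim N^{-1/2}K_0^{-(q+2)/2}=N^{-\gamma}$. ∎
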